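\documentclass[english, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\renewcommand{\b}{\mathbf{b}}
\renewcommand{\c}{\mathbf{c}}
\renewcommand{\d}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\renewcommand{\r}{\mathbf{r}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the recovery guarantee for alternating direction algorithms in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
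\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the restricted isometry guarantee of Song and Xia for their algorithms \emph{iterative alternating direction} (IAD), \emph{normalized iterative alternating direction} (NIAD) and \emph{alternating direction pursuit} (ADP). Firstly, we treat the whole memory of these algorithms as a single noise vector in the measurement space. Secondly, we bound the error and this vector together by one induction, which covers the three algorithms and their initial steps and gives the original rates without any sum over past iterates. Finally, the printed hypothesis for NIAD contains an extra factor, because of which the printed rate can exceed one. A separate argument shows that NIAD converges linearly even under that hypothesis.
\end{abstract}

\section{Introduction}
Compressed sensing (CS) \cite{donoho,candes} seeks a sparse vector $\x\in\bbR^n$ from $m\ll n$ linear measurements $\b=\A\x$. Since minimizing the number $\|\x\|_0$ of nonzero entries is NP-hard, one usually turns to $\ell_1$ minimization or to greedy algorithms such as iterative hard thresholding (IHT) \cite{iht}, normalized IHT (NIHT) \cite{niht} and hard thresholding pursuit (HTP) \cite{foucart}.

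In \cite{yang}, the alternating direction method of multipliers was applied to the $\ell_1$ problems of CS. In \cite{sx}, Song and Xia applied it to $\ell_0$-regularized least squares and obtained IAD, NIAD and ADP, which are versions of IHT, NIHT and HTP with a fading memory of all past residuals. Their main result \cite[Theorem 1]{sx} is that, under a condition on the \emph{restricted isometry property} (RIP), the error $a_k$ of the $k$-th iterate at noise level $\varepsilon$ satisfies
\begin{equation}
a_{k+1}\le(c_1\lambda_1^{k-2}+c_2\lambda_2^{k-2}+c_3b^k)\,a_0+(c_4+c_5\lambda_1^{k-2}+c_6\lambda_2^{k-2}+c_7b^k)\,\varepsilon. \label{eq:sx}
\end{equation}
Here the rates $\lambda_1,\lambda_2,b<1$ are explicit, and each $c_i$ is constant or $O(k)$.

The difficulty is that the memory is not sparse, so the RIP does not apply to it. The proof in \cite{sx}, which is the only one we know of, expands the memory over all past iterates. This bounds $a_{k+1}$ by a combination of $a_0,\ldots,a_k$, and that inequality is solved in \cite[Lemma 2]{sx} by means of four coupled coefficient sequences and an eigendecomposition. The first two iterates of each algorithm are estimated separately.

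In this paper, the memory is never expanded. Firstly, we observe that its image under $\A$ enters an iteration exactly as measurement noise does, and noise need not be sparse. One number therefore carries all that we need from the past, and \cite[Lemma 2]{sx} becomes unnecessary. Secondly, a suitable initial value of the memory turns the initialization into an ordinary step. Finally, the three algorithms differ only through three constants, so they are handled together. The complete proof is in parts A--C of the supplementary and quotes no lemma.

Several ingredients are known. Our one-step estimate (Lemma \ref{lem:step}) is due to Foucart \cite{foucart}; it is also used in \cite{sx}, and we reprove it. Two-term recursions are the standard tool for hard thresholding with momentum \cite{kc,kk,sun}, where the second state is the error of the previous, sparse, iterate. Replacing a geometrically weighted sum by a state variable is a classical device, and our recursion has the same characteristic polynomial as the coefficient recursion in \cite{sx}. What we add is the choice of state that makes such a recursion apply directly to these algorithms.

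Notations: We write $\|\cdot\|$ for the Euclidean norm. For an index set $U$ with complement $\overline U$, the vector $\z_U$ agrees with $\z$ on $U$ and vanishes elsewhere. A vector is $s$-sparse if its support $\supp(\z)$ has at most $s$ elements. The operator $H_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero.

Throughout, $\x\in\bbR^n$ and $\e\in\bbR^m$ are arbitrary, $S$ indexes $s$ entries of $\x$ of largest magnitude, and
\begin{equation}
\b=\A\x+\e=\A\x_S+\e',\qquad \e'=\A\x_{\overline S}+\e. \label{eq:model}
\end{equation}
For iterates $\x(k)$ we put $\d(k)=\x_S-\x(k)$, $a_k=\|\d(k)\|$ and $\varepsilon=\|\e'\|$.

\section{Reformulation of the iterations}
\subsection{The algorithms IAD, NIAD and ADP}
Fix $\gamma>0$ and let $b=1/(1+\gamma)$. The starting point $\x(0)$ is $s$-sparse, as the estimates in \cite{sx} tacitly require (see the end of part C for dense starting points). With the residual $\c(k)=\b-\A\x(k)$, the algorithms of \cite{sx} store the vectors
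\[
\u(1)=\mathbf 0,\quad \v(1)=\tfrac{\gamma b}{2}\A^T\c(0),\qquad
\u(k+1)=b\left(\u(k)+\tfrac{1-\gamma}{2}\A^T\c(k)\right),\quad \v(k+1)=b\,\v(k)\quad(k\ge1).
\]
Their search directions are $\g(0)=\frac12\A^T\c(0)$ and $\g(k)=\A^T\c(k)+\u(k)-\v(k)$ for $k\ge1$. For $k\ge0$, they form
\[
\z(k)=\x(k)+\mu_k\g(k),\qquad T_k=\supp(H_s(\z(k))),
\]
with step sizes and updates as follows.
\begin{enumerate}
\item IAD: $\mu_k=\mu>0$ is fixed, and $\x(k+1)=H_s(\z(k))$.
\item NIAD: $\mu_k=\|\g(k)_\Gamma\|^2/\|\A\g(k)_\Gamma\|^2$ with $\Gamma=\supp(\x(k))$, and $\x(k+1)=H_s(\z(k))$. If $\x(0)=\mathbf 0$, the first step uses $\Gamma=\supp(H_s(\A^T\b))$. We read $0/0$ as $1$.
\item ADP: $\mu_k=1$, and $\x(k+1)$ minimizes $\|\b-\A\z\|$ subject to $\supp(\z)\subseteq T_k$.
\end{enumerate}

\subsection{The memory as measurement noise}
Define
\begin{equation}
\p(0)=-\tfrac12\d(0),\qquad \p(k+1)=b\left(\p(k)+\tfrac{1-\gamma}{2}\d(k)\right)\quad(k\ge0). \label{eq:p}
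\end{equation}

\begin{lemma}\label{lem:memory}
There are numbers $0<t_k\le\frac{1+\gamma}{2\gamma}$ such that, for every $k\ge0$,
\begin{equation}
\z(k)-\x_S=(\mu_k\A^T\A-\I)\d(k)+\mu_k\A^T\big(\A\p(k)+t_k\e'\big). \label{eq:z}
\end{equation}
\end{lemma}
The lemma is proved in the supplementary. Identity \eqref{eq:z} is the error equation of a plain IHT step with noise $\A\p(k)+t_k\e'$. By \eqref{eq:p}, in each step $\A\p(k)$ shrinks by the factor $b$ and receives the image of one $2s$-sparse vector, which the RIP does control.

\section{Theoretical analysis}
This section states the guarantees and compares them with those of \cite{sx}. All proofs are deferred to the supplementary.

\begin{definition}[\cite{candes}]
The restricted isometry constant $\delta_t$ of $\A$ is the least $\delta\ge0$ such that $(1-\delta)\|\z\|^2\le\|\A\z\|^2\le(1+\delta)\|\z\|^2$ for all $t$-sparse $\z$.
\end{definition}

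Let $\delta=\delta_{3s}<1$ and $\sigma=\sqrt{1+\delta}$. Each algorithm is described by three constants:
\[
(\mu,\kappa,\nu)=
\begin{cases}
\big(\mu,\ \sqrt3,\ 0\big)&\text{for IAD},\\[2pt]
\big(\frac1{1-\delta},\ \sqrt3,\ 0\big)&\text{for NIAD},\\[2pt]
\big(1,\ \sqrt{2/(1-\delta^2)},\ \frac{\sigma}{1-\delta}\big)&\text{for ADP}.
\end{cases}
\]
In terms of these, set
\[
K=\frac{\kappa\mu(1+\delta)}2,\quad b_1=\kappa(|1-\mu|+\mu\delta),\quad b_2=|1-\gamma|K,\quad
\rho=\frac{1-b_1}{K},\quad \tau=\frac{1+\gamma}{2\gamma}\kappa\mu\sigma+\nu,
\]
\[
\lambda_{1,2}=\frac{b+b_1\pm\sqrt{(b-b_1)^2+4bb_2}}{2}.
\]
Table \ref{tb} lists $b_1$, $b_2$ and $\rho$. They are the values of \cite[Theorem 1]{sx}, and hence so are $\lambda_1$ and $\lambda_2$. The one exception is an extra factor in the value of $\rho$ printed there for NIAD, which Theorem \ref{thm:niad} deals with.

\begin{table}[ht]
\caption{The constants of the three algorithms.}\label{tb}
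\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|c|}
\hline
 & $b_1$ & $b_2$ & $\rho$\\ \hline
IAD & $\sqrt3(|1-\mu|+\mu\delta)$ & $\frac{\sqrt3\mu|1-\gamma|(1+\delta)}{2}$ & $\frac{2(1-\sqrt3(|1-\mu|+\mu\delta))}{\sqrt3\mu(1+\delta)}$\\ \hline
NIAD & $\frac{2\sqrt3\delta}{1-\delta}$ & $\frac{\sqrt3|1-\gamma|(1+\delta)}{2(1-\delta)}$ & $\frac{2(1-(2\sqrt3+1)\delta)}{\sqrt3(1+\delta)}$\\ \hline
ADP & $\sqrt{\frac{2\delta^2}{1-\delta^2}}$ & $|1-\gamma|\sqrt{\frac{1+\delta}{2(1-\delta)}}$ & $\frac{\sqrt2(\sqrt{1-\delta^2}-\sqrt2\delta)}{1+\delta}$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, run IAD, NIAD or ADP, and suppose that $\rho>|1-\gamma|/\gamma$. Then $|\lambda_2|\le\lambda_1<1$, and for all $k\ge0$,
\begin{equation}
\|\x_S-\x(k)\|\le F_k\,\|\x_S-\x(0)\|+C\,\|\e'\|, \label{eq:main}
\end{equation}
where
\[
F_k=\lambda_2^k+(b_1+K-\lambda_2)\frac{\lambda_1^k-\lambda_2^k}{\lambda_1-\lambda_2},\qquad C=\frac{\tau}{1-b_1-b_2/\gamma}.
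\]
If $\lambda_1=\lambda_2$, the quotient in $F_k$ is read as $k\lambda_1^{k-1}$.
\end{theorem}

Since $|\lambda_2|\le\lambda_1$ and $\lambda_2\le b_1$, we have
\begin{equation}
F_k\le M_k\lambda_1^k,\qquad M_k=1+(b_1+K-\lambda_2)\min\left\{\frac{k}{\lambda_1},\frac{2}{\lambda_1-\lambda_2}\right\}. \label{eq:M}
\end{equation}
The factor $M_k$ is bounded if $\lambda_1\ne\lambda_2$, and is $O(k)$ in the remaining case $\gamma=1$, $b_1=\frac12$. So \eqref{eq:sx} holds with $c_1=M_{k+1}\lambda_1^3$, $c_4=C$ and the other five coefficients zero. If positive coefficients are wanted, adding $1$ to all seven preserves \eqref{eq:sx} for $k\ge2$, the range treated in \cite{sx}.

These coefficients replace the ones computed in the supplementary of \cite{sx}. That computation takes the coefficient of $\A^T\e'$ in $\g(k)$ to be $1-b^{k+1}$, whereas it is $\frac{1+\gamma}{2\gamma}(1-b^{k+1})$. Our $C$ is the $c_4$ of \cite{sx} with this factor restored. In the noiseless case, we also recover the finite identification of the support.

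\begin{corollary}\label{cor}
In Theorem \ref{thm:main}, let $\x\ne\mathbf 0$ be $s$-sparse, let $\e=\mathbf 0$, and put $x_{\min}=\min\{|x_i|:x_i\ne0\}$. Then $\supp(\x)\subseteq\supp(\x(k))$ whenever $M_k\lambda_1^k\|\x-\x(0)\|<x_{\min}$. The supports are then equal if $\|\x\|_0=s$.
\end{corollary}

For NIAD, \cite{sx} prints $\rho/(1-\delta)^2$ in place of $\rho$. This is a slip: the proof there uses the condition $(1-b)(1-b_1)>bb_2$, which is exactly the hypothesis of Theorem \ref{thm:main}. With the printed value, the assertion $\lambda_1<1$ can fail. For $\delta=0.1$ and $\gamma=3$ one has $\rho/(1-\delta)^2\approx0.717>2/3$, but $\lambda_1\approx1.048$. The algorithm converges nevertheless.

\begin{theorem}\label{thm:niad}
For NIAD, suppose only that $\rho/(1-\delta)^2>|1-\gamma|/\gamma$. Then there are $0<\lambda<1$ and $c>0$, depending only on $\delta$ and $\gamma$, such that for all $k\ge0$,
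\[
\|\x_S-\x(k)\|\le c\left(\lambda^k\|\x_S-\x(0)\|+\|\e'\|\right).
\]
\end{theorem}

Where Theorem \ref{thm:niad} applies and Theorem \ref{thm:main} does not, one has $\lambda_1\ge1>\lambda$. Thus \eqref{eq:sx} and linear convergence hold under the printed hypothesis too. Theorem \ref{thm:niad} goes beyond what the argument of \cite{sx} yields, and it is not used for Theorem \ref{thm:main}.

\section{Conclusions}
In this paper, we derived the guarantee of Song and Xia for IAD, NIAD and ADP from two scalar inequalities, one for the error and one for the memory measured through $\A$. The hypothesis of Theorem \ref{thm:main} forces $\gamma>\sqrt2-1$, because $\rho\le\sqrt2$. The good behavior reported in \cite{sx} for $\gamma=0.1$ therefore calls for a different analysis.

\section*{Supplementary: proofs of the lemmas and theorems}
\subsection*{A. Proof of Lemma \ref{lem:memory}}
Put $\w(k)=\g(k)-\A^T\c(k)$, so that $\w(0)=-\frac12\A^T\c(0)$ and $\w(k)=\u(k)-\v(k)$ for $k\ge1$. Then
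\[
\w(k+1)=b\left(\w(k)+\tfrac{1-\gamma}2\A^T\c(k)\right)\qquad(k\ge0).
\]
This is the update rule for $k\ge1$, and for $k=0$ both sides equal $-\frac{\gamma b}2\A^T\c(0)$. Since $\c(k)=\A\d(k)+\e'$, induction and \eqref{eq:p} give
\[
\w(k)=\A^T\A\p(k)+(t_k-1)\A^T\e',\qquad\text{where } t_0=\tfrac12,\quad t_{k+1}=bt_k+\tfrac12 .
\]
Hence $t_k=\frac{1+\gamma}{2\gamma}(1-b^{k+1})$ and $\g(k)=\A^T(\A\d(k)+\A\p(k)+t_k\e')$. Substituting this in $\z(k)-\x_S=\mu_k\g(k)-\d(k)$ gives \eqref{eq:z}. \qed

\subsection*{B. Lemma \ref{lem:step} and its proof}
By the definition of $\delta$, the Gram matrix of any $3s$ or fewer columns of $\A$ has its eigenvalues in $[1-\delta,1+\delta]$. So for $\y\in\bbR^m$ and $|U\cup\supp(\d)|\le3s$,
\begin{equation}
\|((\A^T\A-\I)\d)_U\|\le\delta\|\d\|,\qquad \|\A\d\|\le\sigma\|\d\|,\qquad \|(\A^T\y)_U\|\le\sigma\|\y\|. \label{eq:rip}
\end{equation}

\begin{lemma}[after \cite{foucart}]\label{lem:step}
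For each of the three algorithms, $a_{k+1}\le\kappa\|(\z(k)-\x_S)_{S\cup T_k}\|+\nu\varepsilon$.
\end{lemma}
\begin{proof}
Write $\z=\z(k)$, $T=T_k$, $\h=(\z-\x_S)_{S\cup T}$, $\d=\d(k+1)$ and $a=\|\d\|$. The choice of $T$ gives $\|\z_S\|\le\|\z_T\|$, that is,
\begin{equation}
\|\z_{S\setminus T}\|\le\|\z_{T\setminus S}\|=\|\h_{T\setminus S}\|. \label{eq:swap}
\end{equation}
As $\d_{\overline T}=(\z-\h)_{S\setminus T}$, it follows that $\|\d_{\overline T}\|\le\|\h_{T\setminus S}\|+\|\h_{S\setminus T}\|\le\sqrt2\|\h\|$.

For IAD and NIAD, $\d_T=-\h_T$, so $a^2\le3\|\h\|^2$.

For ADP, the normal equations $(\A^T(\A\d+\e'))_T=\mathbf 0$ and \eqref{eq:rip} give $\|\d_T\|\le\delta a+\sigma\varepsilon$. Put $R=\kappa\|\h\|$; we may assume $a>R$. Then, entrywise,
\[
\big(\|\d_T\|,\ \|\d_{\overline T}\|\big)\le R\,\big(\delta,\ \sqrt{1-\delta^2}\big)+\big(\delta(a-R)+\sigma\varepsilon,\ 0\big).
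\]
Taking lengths gives $a\le R+\delta(a-R)+\sigma\varepsilon$, that is, $a\le R+\nu\varepsilon$.
\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:main}}
Firstly, the hypothesis says that $1-b_1-b_2/\gamma>0$. The numbers $\lambda_1,\lambda_2$ are the roots of $\chi(\lambda)=(\lambda-b)(\lambda-b_1)-bb_2$. This polynomial increases on $[1,\infty)$ because $b,b_1<1$, and $\chi(1)=(1-b)(1-b_1-b_2/\gamma)>0$. Hence $\lambda_1<1$. Also $|\lambda_2|\le\lambda_1$, since $\lambda_1+\lambda_2>0$.

Secondly, measure the memory by $q_k=\kappa\mu\sigma\|\A\p(k)\|$. We claim that
\begin{equation}
a_{k+1}\le b_1a_k+q_k+\tau\varepsilon,\qquad q_{k+1}\le bb_2a_k+bq_k,\qquad q_0\le Ka_0. \label{eq:two}
\end{equation}
The last two inequalities follow on applying $\A$ to \eqref{eq:p}, since $\|\A\d(k)\|\le\sigma a_k$. For the first, note that
\begin{equation}
0<\mu_k\le\mu,\qquad |1-\mu_k|\le|1-\mu|. \label{eq:mu}
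\end{equation}
Indeed, $\mu_k=\mu$ for IAD and ADP, while $\frac1{1+\delta}\le\mu_k\le\frac1{1-\delta}$ for NIAD by the RIP. As $|S\cup T_k\cup\supp(\d(k))|\le3s$, \eqref{eq:z} and \eqref{eq:rip} give
\[
\|(\z(k)-\x_S)_{S\cup T_k}\|\le(|1-\mu|+\mu\delta)a_k+\mu\sigma\left(\|\A\p(k)\|+\tfrac{1+\gamma}{2\gamma}\varepsilon\right),
\]
and Lemma \ref{lem:step} completes the proof of \eqref{eq:two}.

Finally, define
\[
F_0=1,\quad G_0=K,\qquad F_{k+1}=b_1F_k+G_k,\quad G_{k+1}=bb_2F_k+bG_k .
\]
The constants $C$ and $C'=b_2C/\gamma$ are nonnegative and satisfy $C=b_1C+C'+\tau$ and $C'=bb_2C+bC'$. So \eqref{eq:two} gives, by induction on $k$,
\[
a_k\le F_ka_0+C\varepsilon,\qquad q_k\le G_ka_0+C'\varepsilon .
\]
Eliminating $G_k$ leaves $F_{k+2}=(b+b_1)F_{k+1}-b(b_1-b_2)F_k$, a recurrence with characteristic polynomial $\chi$. Its solution with $F_0=1$ and $F_1=b_1+K$ is the stated $F_k$. This proves \eqref{eq:main}. \qed

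\emph{Remark.} The sparsity of $\x(0)$ was used only in \eqref{eq:two} at $k=0$. If IAD or ADP starts from a dense vector, estimating that step with the spectral norm of $\A$ bounds $a_1$ and $q_1$ by a multiple of $a_0+\varepsilon$. The same induction, started at $k=1$, then gives \eqref{eq:sx} with coefficients that also depend on this norm.

\subsection*{D. Proof of Corollary \ref{cor}}
By \eqref{eq:main} and \eqref{eq:M}, $\|\x-\x(k)\|<x_{\min}$, so $\x(k)$ vanishes nowhere on $\supp(\x)$. The last assertion holds because $\x(k)$ is $s$-sparse. \qed

\subsection*{E. Proof of Theorem \ref{thm:niad}}
Thresholding can enlarge the error on $S$, but not off $S$. The same asymmetry underlies the sharp one-step bound of \cite{shen,zhao}. We keep the two parts of the error apart over all iterations, and combine them by a small-gain argument with exponential weights, a standard technique of feedback theory \cite{desoer}. Here $\mu=1/(1-\delta)$.

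\emph{1) The parameters.} Let $\theta=|1-\gamma|/(2\gamma)$. The hypothesis gives
\[
\theta(1-\delta-\delta^2)\le\theta(1-\delta)^2(1+\delta)<\frac{1-\delta}{\sqrt3}-2\delta\le0.58-2.58\delta .
\]
In particular $\delta<0.23$, so $1-\delta-\delta^2>0$. Moreover,
\[
(0.7-3\delta)(1-\delta-\delta^2)-(0.58-2.58\delta)=3\delta(\delta-0.2)^2+(3.5\delta^2-1.24\delta+0.12)>0,
\]
since the last quadratic has negative discriminant. Hence $\theta<0.7-3\delta$. It follows that $\delta\theta\le0.49/12<0.05$, that $1-2\delta-\theta>0.3+\delta$, and that
\begin{equation}
\delta(1+\theta)(1+\delta\theta)\le1.05\,\delta(1.7-3\delta)<(0.3+\delta)^2<(1-2\delta-\theta)^2. \label{eq:num}
\end{equation}
The middle inequality holds because $4.15\delta^2-1.185\delta+0.09$ has negative discriminant. For $b<\lambda\le1$, put
\[
\theta_\lambda=\frac{b|1-\gamma|}{2(\lambda-b)},\qquad \alpha=\lambda-\mu(\delta+\theta_\lambda),\qquad \beta=\mu\delta(1+\theta_\lambda).
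\]
At $\lambda=1$ we have $\theta_\lambda=\theta$, $\alpha=\mu(1-2\delta-\theta)>0$ and $1+\beta=\mu(1+\delta\theta)$. By \eqref{eq:num} and continuity, we can fix $\lambda\in(b,1)$ with
\begin{equation}
\alpha>0,\qquad \beta(1+\beta)<\alpha^2. \label{eq:gain}
\end{equation}

\emph{2) The weighted norm.} Fix $N\ge0$. For a nonnegative sequence $\xi_k$, let
\[
[\xi_k]=\Big(\sum_{k=0}^N\lambda^{2(N-k)}\xi_k^2\Big)^{1/2}.
\]
This is monotone and subadditive, with $[1]\le(1-\lambda^2)^{-1/2}$ and $\lambda[\xi_k]\le[\xi_{k+1}]+\lambda^N\xi_0$. Write $P\preceq Q$ if $P\le Q+c(\lambda^Na_0+\varepsilon)$ for some $c$ depending only on $\delta$ and $\gamma$.

Let $|\cdot|$ be any seminorm with $|\d(0)|\le a_0$. By \eqref{eq:p}, $\lambda[\,|\p(k)|\,]\preceq b[\,|\p(k)|\,]+\frac{b|1-\gamma|}2[\,|\d(k)|\,]$, so
\begin{equation}
[\,|\p(k)|\,]\preceq\theta_\lambda[\,|\d(k)|\,]. \label{eq:semi}
\end{equation}

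\emph{3) The two parts of the error.} Let $\h(k)=\z(k)-\x_S$, and rewrite \eqref{eq:z} as
\begin{equation}
\h(k)=(\mu_k-1)\d(k)+\mu_k\p(k)+\r(k),\qquad \r(k)=\mu_k\big((\A^T\A-\I)(\d(k)+\p(k))+t_k\A^T\e'\big). \label{eq:split}
\end{equation}
Put
\[
X=[\|\d(k)_S\|],\quad Y=[\|\d(k)_{\overline S}\|],\quad R_1=[\|\r(k)_S\|],\quad R_2=[\|\r(k)_{T_k\setminus S}\|],
\]
and $D=[a_k]=\sqrt{X^2+Y^2}$. The seminorm $|\w|=\max_{|T|\le s}\|((\A^T\A-\I)\w)_{S\cup T}\|$ satisfies $|\d(k)|\le\delta a_k$. Therefore \eqref{eq:rip}, \eqref{eq:mu} and \eqref{eq:semi} give
\begin{equation}
\sqrt{R_1^2+R_2^2}=[\|\r(k)_{S\cup T_k}\|]\preceq\beta D. \label{eq:R}
\end{equation}
Next use \eqref{eq:semi} with the seminorms $\|\w_S\|$ and $\|\w_{\overline S}\|$. Since $|\mu_k-1|\le\mu\delta$, \eqref{eq:split} gives
\[
[\|\h(k)_S\|]\preceq(\lambda-\alpha)X+R_1,\qquad [\|\h(k)_{T_k\setminus S}\|]\preceq(\lambda-\alpha)Y+R_2 .
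\]
On the other hand, $\d(k+1)_{\overline S}=-\h(k)_{T_k\setminus S}$ and $\d(k+1)_S=\z(k)_{S\setminus T_k}-\h(k)_S$. With \eqref{eq:swap}, this gives
\[
\lambda Y\preceq[\|\h(k)_{T_k\setminus S}\|],\qquad \lambda X\preceq[\|\h(k)_S\|]+[\|\h(k)_{T_k\setminus S}\|].
\]
Combining the last two displays, we get $\alpha Y\preceq R_2$ and $\alpha X\preceq R_1+R_2+(\lambda-\alpha)Y\preceq R_1+R_2/\alpha$. That is, entrywise,
\[
\alpha^2\begin{bmatrix}X\\ Y\end{bmatrix}\preceq\begin{bmatrix}\alpha&1\\0&\alpha\end{bmatrix}\begin{bmatrix}R_1\\R_2\end{bmatrix}.
\]
The singular values of this matrix have product $\alpha^2$ and difference $1$, so its norm $L\ge1$ satisfies $L(L-1)=\alpha^2$. By \eqref{eq:gain}, $\beta<L-1$, and hence $L\beta<\alpha^2$. By \eqref{eq:R}, $\alpha^2D\preceq L\beta D$. Therefore $a_N\le D\le c(\lambda^Na_0+\varepsilon)$, with $c$ depending only on $\delta$ and $\gamma$. \qed

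\end{document}
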